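# Exact Large-Memory Cost of Linear-Quadratic-Gaussian Control under Resource Limitations: Scalar Plants, a Class of Multivariable Plants, and a Tricritical Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Organisms regulate their environments using memories that are noisy and costly to drive. Tottori and Kobayashi formulated this task as an optimal control problem and derived linear strategies that satisfy a necessary optimality condition. However, that condition does not determine the optimal cost. In this paper, we optimize the long-time cost over all nonlinear and time-dependent strategies. For every controllable scalar plant with positive noise levels and positive state and control weights, the optimum with $d$ memory variables equals an explicit two-variable minimum up to $O(1/d)$. The formula extends to fully actuated multivariable plants with commuting symmetric matrices, provided that the memory is no more expensive to drive than any plant mode. For scalar plants, we classify the transition to memory-based control. It is continuous, with the same threshold for every $d\ge1$, unless the plant is unstable and the observation noise exceeds an explicit tricritical value. Beyond that value, it is discontinuous in the limit $d\to\infty$. In particular, the discontinuity reported for target tracking disappears when nonlinear strategies are allowed.

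## I. Introduction

Biological feedback relies on noisy observations. A memory can compensate for this noise, but it fluctuates and consumes resources. This raises two questions: how much can such a memory improve control, and how does its use begin as resources become available?

Tottori and Kobayashi [1,2], extending their earlier framework [3], addressed these questions with a minimum principle on the space of probability densities. In the linear-quadratic-Gaussian (LQG) problem, they obtained linear strategies and numerically found discontinuous transitions between memory-less and memory-based behavior. They later derived analytical conditions for the emergence of memory in an estimation model, within the linear class [4].

However, the minimum principle is only necessary, as Ref. [1] points out. Witsenhausen's example shows that nonlinear strategies can win under a restricted information pattern [5], and modulo encoders have been used in control with side information [6]. Bounds on control performance are available under information constraints [7–10], but these constraints differ from the quadratic cost of driving a noisy memory with a noisy observation. Nonlinear biophysical controllers have also been optimized numerically [11]. These works do not give the global optimum of the problem in Ref. [1].

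To address this issue, we prove lower bounds that hold for all strategies and construct periodic strategies that approach them. For scalar plants, this gives the large-memory optimum at every price of memory, including the regime of discontinuous transitions. For commuting multivariable plants that satisfy an explicit price condition, it shows that encoding several modes jointly gives no advantage in the large-memory limit.

Section II reviews the problem. Section III presents its global solution, Sec. IV classifies the phase transition, and Sec. V treats networks and target tracking. Section VI discusses limitations. The proofs are in Appendices A–F.

## II. Linear Theory of Control with Resource Limitations

### A. Problem Formulation

The state $x_t\in\mathbb R^{d_x}$ is observed through $y_t\sim\mathcal N(x_t,E)$, and the memory is $z_t\in\mathbb R^d$. A strategy consists of Borel functions $u(t,y,z)$ and $v(t,y,z)$. We write
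$$\bar\varphi(t,x,z):=\int\varphi(t,y,z)\,\mathcal N(y|x,E)\,dy .$$
The Fokker–Planck equation of Ref. [1] describes the diffusion
$$dx_t=(Ax_t+B\bar u)\,dt+D^{1/2}d\omega_t,\qquad dz_t=\bar v\,dt+\sqrt F\,d\xi_t. \tag{1}$$
Here $\omega,\xi$ are independent standard Wiener processes, and $x_0,z_0$ are independent standard Gaussian vectors.

A strategy, together with a weak solution of Eq. (1), is admissible if $\mathbb E\int_0^T(|x_t|^2+|u_t|^2+|v_t|^2)dt<\infty$ for all $T$. Its cost is
$$J:=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\left(x_t^\top Qx_t+u_t^\top Ru_t+M|v_t|^2\right)dt. \tag{2}$$
Let $J_d$ be the infimum of $J$, so that $J_0$ is the memory-less optimum, and let $J_\infty:=\lim_{d\to\infty}J_d$. We call $\Lambda:=MF$ the price of memory.

Throughout, $M,F>0$, and $A,B,D,E,Q,R$ are commuting symmetric matrices with $B$ invertible and $D,E,Q,R\succ0$. For $d_x=1$, this only requires $B\neq0$ and $D,E,Q,R>0$. We work in a common eigenbasis and call its coordinates modes. A strategy may couple the modes arbitrarily.

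### B. Linear Solution

Reference [1] inserts a Gaussian density and a quadratic value function into the minimum principle. The resulting controls are linear in $(y,z)$, and their gains solve an observation-based Riccati equation coupled to a covariance equation. The phase diagrams are obtained by comparing the solutions of these equations.

## III. Global Theory of Control with Resource Limitations

In this section, we associate a two-variable problem with each mode and show that it determines $J_\infty$.

### A. Reduced Problem

For one mode, define
$$\gamma:=\sqrt{A^2+B^2Q/R},\qquad \kappa:=A+\gamma,\qquad \Omega:=R\kappa E/B^2,$$
$$\alpha:=\gamma/\kappa>\tfrac12,\qquad \delta:=D/(\kappa E),\qquad m:=\Lambda/\Omega .$$
Write $u=-(\kappa/B)\hat x$ and $W:=R\kappa^2/B^2$. Itô's formula for $(R\kappa/B^2)x^2$ replaces $Qx^2+Ru^2$ in Eq. (2) by
$$\kappa\Omega\delta+W(x-\hat x)^2, \tag{3}$$
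with an error $O((1+\mathbb Ex_T^2)/T)$. We measure time in units of $1/\kappa$, the state in units of $\sqrt E$, the memory in units of $\sqrt{F/\kappa}$, and the cost in units of $WE=\kappa\Omega$. The normalized problem is
$$dx=\{(1-\alpha)x-\bar{\hat x}\}dt+\sqrt\delta\,d\omega,\qquad dz=\bar v\,dt+d\xi,\qquad y\sim\mathcal N(x,1), \tag{4}$$
with excess cost $(x-\hat x)^2+m|v|^2$.

For $\ell>1$ and $k\in\mathbb R$, set
$$\mathcal E(\ell,k):=\frac{k^2}{\ell-1}+(1-k)^2,\qquad n(\ell,k):=\delta(\ell-1)-2\alpha+2k,$$
$$V(m):=\min_{n(\ell,k)\ge0}\{\mathcal E(\ell,k)+m\ell\,n(\ell,k)\}. \tag{5}$$
Here $\ell-1$ represents the precision of the state given the memory, $1-k$ the weight of the current observation, and $n/2$ the information rate.

The line $n=0$ describes linear memory-less feedback. Let $V_0$ be the minimum of $\mathcal E$ on it, and define
$$m_c:=\sup\{m>0:V(m)<V_0\},\qquad \Lambda_c:=\Omega m_c .$$

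### B. Optimal Solution

**Theorem 1.** *Under the assumptions of Sec. II A, suppose that either $d_x=1$ or*
$$\min\Big\{\Lambda,\ \max_i\Lambda_{c,i}\Big\}\le\min_i\frac{R_iD_i}{B_i^2}. \tag{6}$$
*Define*
$$J^*:=\sum_{i=1}^{d_x}\kappa_i\Omega_i\left\{\delta_i+V_i(\Lambda/\Omega_i)\right\}. \tag{7}$$
*Then every admissible strategy, with any memory dimension, satisfies $J\ge J^*$. Moreover, $J_d\le J^*+C/d$ for $d\ge d_x$, where $C$ is independent of $d$. In particular, $J_\infty=J^*$.*

The upper bound comes from an explicit strategy. In the units of Eq. (4), choose $(\ell,k)$ with $n\ge0$ and put
$$s:=\frac1{\ell-1},\qquad N:=ns,\qquad \mu(z):=\sqrt{\frac N{\alpha d}}\sum_{i=1}^d\sin(\sqrt{2\alpha}\,z_i).$$
The strategy is
$$v=\frac{y-\mu}{s}\nabla\mu,\qquad \hat x=\mu+\{1-\tilde k(z)\}(y-\mu),\qquad \tilde k:=k+\frac{|\nabla\mu|^2-N}{2s}. \tag{8}$$
Its excess cost is exactly
$$\mathcal E(\ell,k)+m\ell n+\frac{\ell\,n^2}{8(\ell-1)d}. \tag{9}$$
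Encoding the innovation $y-\mu$ is classical in feedback communication [12]. The periodic readout makes the memory noise itself relax $\mu$ at rate $\alpha$, so no control is spent on confining $z$.

Condition (6) cannot simply be dropped. The quantity $R_iD_i/B_i^2$ is the price of using plant mode $i$ as a memory, and Eq. (7) can fail when this price is small (Appendix F 3).

## IV. Phase Transition

In this section, $d_x=1$. Let $u=-Gy$ be the best linear memory-less feedback, and let $\Sigma=D/\{2(BG-A)\}$ be its stationary variance. Define
$$\Lambda_0:=\frac{R(\kappa/B-G)^2\,\Sigma^3}{D(\Sigma+E)}. \tag{10}$$
Set $E_{\rm t}:=\infty$ for $A\le0$. For $A>0$, set
$$E_{\rm t}:=\frac DA\,\frac{1+\vartheta+\vartheta^2}{\vartheta^2(1-\vartheta)^2},\qquad\text{where }\vartheta\in(0,1)\text{ solves }\ \frac{1-\vartheta^3}{(1+\vartheta^2)^2}=\frac A\kappa. \tag{11}$$

**Theorem 2.** *For a scalar plant, $u=-Gy$ attains $J_0$, and $J_\infty<J_0$ exactly when $\Lambda<\Lambda_c$.*

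*(a) If $E\le E_{\rm t}$, then $\Lambda_c=\Lambda_0$. For every $d\ge1$, $J_d<J_0$ exactly when $\Lambda<\Lambda_0$, and $J_0-J_d=o(\Lambda_c-\Lambda)$ as $\Lambda\uparrow\Lambda_c$.*

*(b) If $E>E_{\rm t}$, then $\Lambda_c>\Lambda_0$, and there is $p_*>0$ such that $J_0-J_\infty\ge p_*(\Lambda_c-\Lambda)$ for all $\Lambda<\Lambda_c$.*

In case (a), the slope of the optimal cost vanishes at the threshold. In case (b), the slope of $J_\infty$ jumps, and so does the required memory power. Indeed, a strategy with $J\le J_\infty+\eta$ costs at least $J_0$ when $M$ is raised to $\Lambda_c/F$. Its upper time average of $\mathbb E|v|^2/F$ is therefore at least $p_*-\eta/(\Lambda_c-\Lambda)$.

Nonlinearity matters even with one memory variable. We call a time-independent linear strategy stable if the drift matrix of $(x,z)$ is Hurwitz.

**Proposition 3.** *If $E\le E_{\rm t}$, there is $\eta>0$ such that, for $\Lambda_0-\eta<\Lambda<\Lambda_0$, every stable linear strategy with $d=1$ has $J\ge J_0>J_1$.*

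## V. Application to Networks and Target Tracking

### A. Symmetric Networks

Suppose that $A\preceq0$ and that $RDB^{-2}$ is a multiple of the identity. An example is diffusive coupling on any undirected graph with identical sensors, actuators, noise levels, and weights.

Appendix F 1 shows that each mode has $\Lambda_{c,i}=\Lambda_{0,i}\le R_iD_i/B_i^2$. Hence Eq. (7) holds at every price, and the modes acquire memory through a cascade of continuous transitions. Applying Theorem 2(a) to the mode with the largest threshold gives, for every $d\ge1$,
$$J_d<J_0\iff MF<\max_i\Lambda_{0,i}.$$

### B. Target Tracking

The tracking model of Ref. [1] has $A=0$ and $B=1$. On $n=0$, put $g=1-k$, so that $\mathcal E=\delta(1-g)^2/(2g)+g^2$. Minimizing and using Eq. (10), we find that memory is useful exactly when
$$MF<\frac{RD}2\,\frac{(1-g)^2}{1+g^2},\qquad 4E\sqrt{Q/R}\;g^3=D(1-g^2),\quad 0<g<1. \tag{12}$$
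This holds for every $d\ge1$, and also for isotropic tracking in any spatial dimension.

The threshold increases with $E$ toward $RD/2$. Eliminating $D$, it equals
$$2E\sqrt{QR}\,\frac{g^3(1-g)}{(1+g)(1+g^2)},$$
which vanishes as $D\to0$ and as $D\to\infty$. Thus the monotonicity in $E$ and the non-monotonicity in $D$ observed in Ref. [1] persist at the global optimum. The transition, however, is continuous.

## VI. Discussion

We have determined the large-memory optimum for scalar plants and for commuting plants satisfying Eq. (6). The solution separates two causes of discontinuity. In target tracking, the discontinuity comes from restricting the strategy to be linear. In an unstable scalar plant with $E>E_{\rm t}$, it remains after optimizing over all strategies and memory dimensions.

Several questions remain open. We have not determined $J_d$ exactly at finite $d$ in the memory-based phase, or shown that the rate $1/d$ is sharp. We have not treated noncommuting matrices or cross terms between $x$ and $u$ in the cost. Finally, strategy (8) uses the absence of a penalty on $z$ in Eq. (2). This is natural for a phase variable, whereas a molecule count may require a different model.

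## Appendix A: Properties of the Reduced Problem

The function $\mathcal E$ is convex and satisfies $\mathcal E\ge1/\ell$. Also, $\mathcal E<1$ forces $0<k<2$. On $n=0$, it is strictly convex and coercive in $\ell$, so it has a unique minimizer $(\ell_0,k_0)$. The point with $k=0$ on this line has value $1$ and is not stationary. Hence $V_0<1$.

The Lagrange condition $\nabla\mathcal E+c_0\nabla n=0$ gives
$$k_0=(1-c_0)\Big(1-\frac1{\ell_0}\Big),\qquad \delta=\frac{(1-c_0)^2}{c_0\ell_0^2},\qquad 0<c_0<1. \tag{A1}$$
Put $m_0:=c_0/\ell_0$. Since $G=(1-k_0)\kappa/B$ and $\Sigma=E/(\ell_0-1)$, we have $\Lambda_0=\Omega m_0$. Increasing $k$ from $k_0$ at fixed $\ell_0$ gives
$$\mathcal E+m\ell_0n=V_0+\ell_0(m-m_0)n+O(n^2). \tag{A2}$$
Therefore $m_c\ge m_0$.

The set $\{n\ge0,\ \mathcal E+m\ell n\le V_0\}$ is compact and shrinks as $m$ grows. Thus the minimum in Eq. (5) is attained, and $V$ is nondecreasing, concave, and continuous for $m>0$.

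For $m<m_c$, every minimizer $(\ell_*,k_*)$ has $n_*>0$ and is a critical point of $\mathcal E+m\ell n$. In particular,
$$k_*=(1-m\ell_*)(1-1/\ell_*)>0,\qquad m\ell_*<1. \tag{A3}$$
It follows that $m_c\le1$. Taking a limit gives a minimizer that is a critical point also at $m=m_c$.

We will use
$$\mathcal H(\ell,c):=\min_k(\mathcal E+cn)=1-(1-c)^2\Big(1-\frac1\ell\Big)+c\{\delta(\ell-1)-2\alpha\}. \tag{A4}$$
Its derivative $\mathcal H_c$ is the value of $n$ at the minimizing $k$.

## Appendix B: Derivation of the Upper Bound

Consider strategy (8), and put $e:=x-\mu$ and $Y:=|\nabla\mu|^2$. Since $N=\delta-2\alpha s+2ks$, the drift of $x$ is $-\alpha\mu+(Y-\delta)e/(2s)$. We regard $z$ modulo its period.

We claim that $p(x,z)\propto\mathcal N(x|\mu(z),s)$ is stationary. Using $ep=-s\,\partial_xp$, the probability fluxes in $x$ and $z$ are
$$-\alpha\mu p-\tfrac12Y\partial_xp\qquad\text{and}\qquad\tfrac12\nabla_zp .$$
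Their divergences cancel because $\Delta\mu=-2\alpha\mu$ implies $\Delta_zp=Y\partial_x^2p+2\alpha\mu\,\partial_xp$.

The diffusion is smooth, nonexplosive, and nondegenerate, so $p$ is its unique invariant law. Moreover,
$$de=-\frac{\delta+Y}{2s}\,e\,dt+\sqrt\delta\,d\omega-\nabla\mu\cdot d\xi,\qquad 0\le Y\le2N,$$
which gives $\sup_t\mathbb Ee_t^4<\infty$. The time-averaged laws and quadratic costs therefore converge to those under $p$.

Under $p$, the variable $e\sim\mathcal N(0,s)$ is independent of the uniform variable $z$, and $Y$ has mean $N$ and variance $N^2/(2d)$. Hence
$$\mathbb E|v|^2=\frac{N(s+1)}{s^2}=\ell n,\qquad \mathbb E(x-\hat x)^2=\mathbb E[s\tilde k^2+(1-\tilde k)^2]=\mathcal E+\frac{(s+1)n^2}{8d}.$$
This proves Eq. (9). Assigning $\lfloor d/d_x\rfloor$ memory variables to each mode proves the upper bound in Theorem 1.

## Appendix C: Information Balance

### 1. Notation

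Fix an admissible strategy with $J<\infty$. Since $Q\succ0$, there is a sequence $T\to\infty$ along which $\mathbb E|x_T|^2$ is bounded. All horizons below belong to this sequence.

Draw $t$ uniformly from $[0,T]$. We write $\langle\cdot\rangle$ for the joint expectation and $\|\cdot\|$ for its $L^2$ norm. Let $\mathcal G$ be the information in $(t,z_{[0,t]})$.

Take an independent standard Brownian motion $(\zeta_a)_{a\ge0}$ in $\mathbb R^{d_x}$. Put $y^a:=x+\zeta_a$, and realize the observation as $y_i=y_i^{E_i}$. Set
$$f:=Ax+B\bar u,\qquad b:=\bar v-\langle v|\mathcal G\rangle .$$
For a random vector $g$ indexed by a set $I$ of modes, define
$$\mathcal D(g):=\sum_{i\in I}\left(D_i\|g_i\|^2-2\langle f_ig_i\rangle\right).$$

A test function is a bounded function of $(x,\mathcal G)$ with bounded first and second $x$-derivatives. Test functions are dense in $L^2(x,\mathcal G)$. For square-integrable $\varphi(y,\mathcal G)$, Bessel's inequality for the observation noise gives
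$$\|\varphi-\bar\varphi\|^2\ge\sum_iE_i\|\partial_i\bar\varphi\|^2. \tag{C1}$$

### 2. Entropy Balance

The next lemma is a smoothed form of the entropy balance of Mayer-Wolf and Zakai [13]. Let $\rho^{I,a}$ be the score of the conditional density of $y_I^a$ given $\mathcal G$, evaluated at $y_I^a$. Let $h^{I,a}(t)$ be the corresponding conditional entropy. We omit $I$ when it contains all modes.

**Lemma 4.** *For $a>0$,*
$$\mathcal D(\rho^{I,a})=\frac1F\|\langle b|y^a_I,\mathcal G\rangle\|^2+\frac2T\{h^{I,a}(T)-h^{I,a}(0)\}. \tag{C2}$$
*There is $\rho\in L^2(x,\mathcal G)$ such that*
$$\langle\rho\chi\rangle=-\langle\nabla\chi\rangle,\qquad \rho^{I,a}=\langle\rho_I|y_I^a,\mathcal G\rangle, \tag{C3}$$
*where $\chi$ is a test function or $\chi=\bar\varphi$ with $\varphi\in L^2(y,\mathcal G)$. With $\rho^I:=\langle\rho_I|x_I,\mathcal G\rangle$, and with $I=\emptyset$ allowed,*
$$\mathcal D(\rho)-\mathcal D(\rho^I)\le\|b\|^2/F+O(1/T). \tag{C4}$$

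*Proof.* Let $\pi_t$ denote conditional expectation given $z_{[0,t]}$. The filtering theorem of Fujisaki, Kallianpur, and Kunita [14] states that, for square-integrable drifts and $\varphi\in C_b^2$,
$$d\pi_t(\varphi)=\pi_t\left(f\cdot\nabla\varphi+\tfrac12\operatorname{tr}D\nabla^2\varphi\right)dt+F^{-1/2}\pi_t(\varphi b)\cdot d\tilde\xi_t,$$
where $\tilde\xi$ is the innovation Wiener process.

Apply it to $\varphi_y(x)=\mathcal N(y|x_I,a\,\mathrm{Id})$. Write $q=\pi_t(\varphi_y)$, $q_f=\pi_t(f_I\varphi_y)$, and $q_b=\pi_t(b\varphi_y)$. Then
$$dq=\nabla\cdot(\tfrac12D_I\nabla q-q_f)\,dt+F^{-1/2}q_b\cdot d\tilde\xi .$$
Let $\Phi_\eta(q):=(q+\eta)\log(q+\eta)-\eta\log\eta$. Since $q$ is bounded, so are $\Phi_\eta'(q)$ and $\Phi_\eta''(q)$. Itô's formula, Fubini's theorem, and integration by parts give
$$\Big[\mathbb E\!\int\Phi_\eta(q)\,dy\Big]_0^T=\mathbb E\int_0^T\!\!\int\frac{-\frac12\nabla q^\top D_I\nabla q+q_f\cdot\nabla q+|q_b|^2/(2F)}{q+\eta}\,dy\,dt .$$
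By Cauchy–Schwarz, the $y$-integrals of $|\nabla q|^2/q$, $|q_f|^2/q$, and $|q_b|^2/q$ are at most $d_x/a$, $\pi_t|f|^2$, and $\pi_t|b|^2$, respectively. Let $\eta\downarrow0$, using dominated convergence on the right and monotone convergence on the left. This proves Eq. (C2).

For $a\le1$, the entropy $h^a(T)$ is bounded above by the Gaussian entropy bound, and $h^a(0)\ge0$. Thus Eq. (C2) bounds $\|\rho^a\|$ as $a\downarrow0$. Let $\rho$ be a weak limit point of $\langle\rho^a|x,\mathcal G\rangle$.

For a test function, $\langle\rho^a\chi(y^a)\rangle=-\langle\nabla\chi(y^a)\rangle$ and $\|\chi(y^a)-\chi(x)\|\to0$. This gives the first identity in Eq. (C3). Truncating $\varphi$ and using Eq. (C1) extends it to $\bar\varphi$. Applying it to Gaussian smoothings of bounded functions of $(y_I^a,\mathcal G)$ gives the second identity.

It follows that $\rho^{I,a}=\langle\rho^I|y_I^a,\mathcal G\rangle$, which tends to $\rho^I$ in $L^2$ by density of test functions. Subtract Eq. (C2) for $I$ from Eq. (C2) for all modes. The difference $h^a-h^{I,a}$ is a conditional entropy of the remaining coordinates. It is uniformly bounded above at $T$ and nonnegative at $0$. Letting $a\downarrow0$ proves Eq. (C4). ∎

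### 3. Response Bound

The next lemma uses the path-shift argument of Bobrovsky and Zakai [15].

**Lemma 5.** *For every mode $i$ and $p>0$,*
$$2p\|\rho_i\|^2\le\frac{\|p-\partial_if_i\|^2}{D_i}+\sum_{l\ne i}\frac{\|\partial_if_l\|^2}{D_l}+\frac{\|\partial_i\bar v\|^2}F+\frac1T. \tag{C5}$$

*Proof.* Fix $t$. Let $\mathbb P$ be the law of $(x,z)$ on $[0,t]$, and let $\mathbb P^h$ be its image under the shift $x_s\mapsto x_s+he^{-p(t-s)}\mathbf e_i$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$|\bar\varphi(x+h\mathbf e_i)-\bar\varphi(x)-h\partial_i\bar\varphi(x)|^2\le\left(e^{h^2/E_i}-1-h^2/E_i\right)\overline{|\varphi|^2}(x).$$
Thus both drifts have finite energy under both laws. Apply Girsanov's formula, first stopped when either energy reaches a fixed level, and then remove the stopping. The relative entropy of $\mathbb P^h$ with respect to $\mathbb P$ is $h^2\mathcal I_t/2+o(h^2)$, where
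$$\mathcal I_t=e^{-2pt}+\int_0^te^{-2p(t-s)}\,\mathbb E\Big[\frac{(p-\partial_if_i)^2}{D_i}+\sum_{l\ne i}\frac{(\partial_if_l)^2}{D_l}+\frac{|\partial_i\bar v|^2}F\Big]ds .$$

For a test function $\chi$ at time $t$, this relative entropy is at least $\mathbb E^h[h\chi]-\log\mathbb Ee^{h\chi}$. Expanding in $h$ gives $2\mathbb E\,\partial_i\chi-\mathbb E\chi^2\le\mathcal I_t$. Average over $t$, use Eq. (C3), and let $\chi\to-\rho_i$ in $L^2$. We obtain $\|\rho_i\|^2\le\langle\mathcal I_t\rangle$, which implies Eq. (C5). ∎

## Appendix D: Derivation of the Lower Bound for Scalar Plants

We use the units of Eq. (4). It suffices to treat $m<m_c$, because the cost of a strategy is nondecreasing in $m$ and $V$ is continuous. Fix a minimizer $(\ell_*,k_*)$. For $r\ge1$, put $\beta:=r^2-1$ and
$$c_r(\ell):=m\Big\{\ell-\frac{(\ell-\ell_*)^2}{\ell+\beta}\Big\}=m\Big\{2\ell_*+\beta-\frac{(\ell_*+\beta)^2}{\ell+\beta}\Big\}.$$
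The following two lemmas give the scalar lower bound in Theorem 1.

### 1. Spectral Reduction

**Lemma 6.** *For every $r\ge1$, the excess cost is at least $\inf_{\ell>1}\mathcal H(\ell,c_r(\ell))$.*

*Proof.* Set $a=1/r^2$. Let $\mathsf P:L^2(y^a,\mathcal G)\to L^2(x,\mathcal G)$ be conditional expectation, and let $\mathsf C:=\mathsf{PP}^*$. Then $0\le\mathsf C\le1$.

For $\varphi(y,\mathcal G)\in L^2$, put $\varphi_a:=\langle\varphi|y^a,\mathcal G\rangle$, so that $\mathsf P\varphi_a=\bar\varphi$. Given $(x,\mathcal G)$, this conditioning multiplies the squared norm of the Hermite component of degree $l$ by $a^l$. Hence
$$\|\varphi\|^2\ge r^2\|\varphi_a\|^2-\beta\|\bar\varphi\|^2. \tag{D1}$$

Apply this to $\varphi=v-\langle v|\mathcal G\rangle$, for which $\bar\varphi=b$. For any $\tau$, we have $\|\varphi_a\|^2\ge2\tau\|b\|^2-\tau^2\|\mathsf P^*b\|^2$. Choosing $\tau=(\ell_*+\beta)/r^2$ gives
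$$\|v\|^2\ge(2\ell_*+\beta)\|b\|^2-\frac{(\ell_*+\beta)^2}{r^2}\|\mathsf P^*b\|^2 .$$
Use Eq. (C4) with $I=\emptyset$ for the first norm. For the second, use Eq. (C2) with $\rho^a=\mathsf P^*\rho$. Its boundary term is $O(1/T)$ because $h^a(T)$ is at least the entropy of $\zeta_a$. Thus
$$m\|v\|^2\ge\langle(\delta\rho-2f)\,\Gamma\rho\rangle-O(1/T),\qquad \Gamma:=m\Big\{2\ell_*+\beta-\frac{(\ell_*+\beta)^2}{r^2}\mathsf C\Big\}.$$

Next apply Eq. (D1) to $\hat x$, substitute $f=(1-\alpha)x-\mathsf P\hat x_a$, and minimize over $\hat x_a$. Up to $O(1/T)$, the excess cost is at least
$$\|x\|^2+\delta\langle\rho\,\Gamma\rho\rangle-2(1-\alpha)\langle x\,\Gamma\rho\rangle-\langle(x-\Gamma\rho)\,\mathsf K(x-\Gamma\rho)\rangle, \tag{D2}$$
where $\mathsf K:=\mathsf C(r^2-\beta\mathsf C)^{-1}$.

Tweedie's identity $\mathsf P^*x=y^a+a\rho^a$ gives $\mathsf Cx=x+a\mathsf C\rho$. Hence, with $w:=x-a\rho$,
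$$x=\mathsf Cw,\qquad \rho=-r^2(1-\mathsf C)w .$$
Let $\nu$ be the spectral measure of $\mathsf C$ at $w$. Equation (C3) gives
$$1=-\langle x\rho\rangle=\int_{[0,1]}r^2\lambda(1-\lambda)\,d\nu. \tag{D3}$$

For $0<\lambda<1$, put $\ell=r^2/\lambda-\beta$, $j=\ell-1$, and $c=c_r(\ell)$. The spectral multipliers for $x,\rho,\Gamma,\mathsf K$ are $\lambda,-\lambda j,c,1/\ell$, respectively. The integrand of Eq. (D2) is therefore
$$\lambda^2\Big\{1+\delta j^2c+2(1-\alpha)jc-\frac{(1+jc)^2}\ell\Big\}=r^2\lambda(1-\lambda)\,\mathcal H(\ell,c).$$
This integrand is continuous on $[0,1]$, so any lower bound by a multiple of $r^2\lambda(1-\lambda)$ extends to the endpoints. Equation (D3) completes the proof. ∎

### 2. Choice of the Intermediate Noise Level

**Lemma 7.** *There is $r\ge1$ such that $\mathcal H(\ell,c_r(\ell))\ge V(m)$ for all $\ell>1$.*

*Proof.* Put $\lambda:=1/\ell_*$ and $q:=m\ell_*$. Both lie in $(0,1)$ by Eq. (A3). Define
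$$U_r:=\beta\lambda+q,\qquad \sigma_r:=mr+\frac q{r+1}-\lambda,\qquad S_r:=\delta m(2\ell_*+\beta).$$
We claim that
$$\mathcal H(\ell,c_r(\ell))-V=\frac{(\ell-\ell_*)^2}{\ell(\ell+\beta)^2}\left\{(U_r-\sigma_r\ell)^2+(S_r-\sigma_r^2)\,\ell(\ell+\beta)\right\}. \tag{D4}$$
Indeed, the left side multiplied by $\ell(\ell+\beta)^2$ is a quartic with leading coefficient $S_r$. It has a double zero at $\ell_*$, because $c_r$ is tangent to $m\ell$ there and the minimizer is a critical point. The quadratic quotient equals $U_r^2$ at $\ell=0$. At $\ell=-\beta$, it equals $m^2r^2(\ell_*+\beta)^2=(U_r+\beta\sigma_r)^2$. These data determine it for $\beta>0$, and $\beta=0$ follows by continuity.

It remains to find $r$ with $\sigma_r^2\le S_r$. Suppose there is none. Since $\sigma_r\sim mr$, we then have $\sigma_r>\sqrt{S_r}$ for all $r\ge1$, and letting $r\to\infty$ gives $m\ge\delta$. Define
$$\ell_r:=U_r/\sigma_r,\qquad \eta(r):=\mathcal H_c(\ell_r,c_r(\ell_r)).$$
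Here $\ell_r>1$ because $U_r-\sigma_r=\lambda r(r-q)+qr/(r+1)>0$. We show that the continuous function $\eta$ changes sign without vanishing.

*It never vanishes.* If $\eta(r)=0$, the minimizing $k$ in Eq. (A4) has $n=0$, so $\mathcal H(\ell_r,c_r(\ell_r))\ge V$. Equation (D4) then forces $\ell_r=\ell_*$. But this gives $\eta(r)=n_*>0$.

*It is negative for large $r$.* We have $\ell_r\sim r/q$ and $c_r(\ell_r)=m\ell_r+O(1)$. Thus $\eta(r)=(\delta-2m)\ell_r+O(1)\to-\infty$.

*It is positive at $r=1$.* Put $t:=\lambda/q$ and $X:=t-\lambda>0$. The condition $\mathcal H_\ell+m\mathcal H_c=0$ at $(\ell_*,q)$ reads
$$t(2\alpha+\delta)=2X(1-\lambda)+2\delta/q-X^2 .$$
Since $\sigma_1=q(\frac12-X)$ and $S_1=2\delta q$, we have $2\delta/q<(\frac12-X)^2$. Consequently,
$$t(2\alpha+\delta)<X+\tfrac14-2X\lambda. \tag{D5}$$
Because $2\alpha>1$ and $t=X+\lambda$, this gives $\lambda<\frac14$. Direct substitution gives $1-1/\ell_1=\frac12+X$ and $t\{1-c_1(\ell_1)\}=\frac12-\lambda$. By Eq. (D5),
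$$t\,\eta(1)=(1-2\lambda)(\tfrac12+X)+t\delta\ell_1-t(2\alpha+\delta)>\tfrac14-\lambda>0 .$$
This is the required contradiction. ∎

## Appendix E: Derivation of the Lower Bound for Multivariable Plants

We return to the original units and omit terms of order $1/T$. Put
$$\Lambda_i:=\min(\Lambda,\Lambda_{c,i}),\qquad \hat\Lambda:=\max_i\Lambda_i,\qquad m_i:=\Lambda_i/\Omega_i .$$
Then $V_i(m_i)=V_i(\Lambda/\Omega_i)$. Condition (6) says that $\hat\Lambda\le W_lD_l/\kappa_l^2$ for every $l$. In particular, $m_i\le\delta_i$.

For each mode, choose a minimizer at $m_i$ that is a critical point (Appendix A). Suppressing the index, set
$$\theta:=\frac{k_*}{\ell_*-1}>0,\qquad p:=\delta(\ell_*-1)-\alpha+k_*=\frac{n_*+\delta(\ell_*-1)}2>0 .$$
For the given strategy, define
$$\varepsilon_i:=x_i-\bar{\hat x}_i,\quad K_i:=\partial_i\varepsilon_i,\quad k_i:=\langle K_i\rangle,\quad j_i:=E_i\|\rho_i\|^2,\quad \Delta_i:=\varepsilon_i+\theta_iE_i\rho_i .$$
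Thus $f_i=-\gamma_ix_i+\kappa_i\varepsilon_i$. By Eqs. (3) and (C1), the excess cost is at least $J_{\rm I}+J_{\rm II}$, where
$$J_{\rm I}:=\sum_iW_i\|\varepsilon_i\|^2+M\|\bar v\|^2,\qquad J_{\rm II}:=\sum_iE_i\Big(\sum_lW_l\|\partial_i\bar{\hat x}_l\|^2+M\|\partial_i\bar v\|^2\Big).$$

We first bound $J_{\rm I}$. For $i\in I$, the residual $\varrho:=\rho_i-\rho_i^I$ is orthogonal to $x_i$ and $\rho_i^I$. The contribution of mode $i$ to the left side of Eq. (C4) is therefore
$$D_i\|\varrho\|^2-2\kappa_i\langle\varepsilon_i\varrho\rangle\ \ge\ D_i\|\varrho\|^2-2\kappa_i\langle\Delta_i\varrho\rangle\ \ge\ -\frac{\kappa_i^2}{D_i}\|\Delta_i\|^2 .$$
For $i\notin I$, the contribution is $\kappa_i(\delta_ij_i-2\alpha_i+2k_i)$.

Take $I=\{i:\Lambda_i\le s\}$ and integrate Eq. (C4) over $0<s<\hat\Lambda$. Using $\hat\Lambda\le MF$, $\|b\|\le\|\bar v\|$, and Eq. (6), we obtain
$$M\|\bar v\|^2\ge\sum_i\left\{\Lambda_i\kappa_i(\delta_ij_i-2\alpha_i+2k_i)-W_i\|\Delta_i\|^2\right\}.$$
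Equation (C3) gives $\|\varepsilon_i\|^2-\|\Delta_i\|^2=E_i(2\theta_ik_i-\theta_i^2j_i)$. Hence
$$J_{\rm I}\ge\sum_iW_iE_i\left\{2\theta_ik_i-\theta_i^2j_i+m_i(\delta_ij_i-2\alpha_i+2k_i)\right\}. \tag{E1}$$

We next bound $J_{\rm II}$. For $l\ne i$, condition (6) gives $W_l\|\partial_i\bar{\hat x}_l\|^2\ge\Lambda_i\|\partial_if_l\|^2/D_l$. Lemma 5 with rate $\kappa_ip_i$ then yields
$$J_{\rm II}\ge\sum_iW_iE_i\Big\{2m_ip_ij_i+\Big\langle(1-K_i)^2-\frac{m_i}{\delta_i}(p_i+\alpha_i-K_i)^2\Big\rangle\Big\}. \tag{E2}$$
Since $m_i\le\delta_i$, Jensen's inequality allows us to replace $K_i$ by $k_i$.

Adding Eqs. (E1) and (E2), each mode contributes at least $WE$ times
$$\mathcal L(j,k):=2\theta k-\theta^2j+(1-k)^2+m(\delta j-2\alpha+2k)+m\Big\{2pj-\frac{(p+\alpha-k)^2}\delta\Big\}.$$
This function is affine in $j$ and convex in $k$, with no mixed term. Furthermore,
$$\frac{k^2}j=\max_\theta(2\theta k-\theta^2j),\qquad j\,n(1+j,k)=\max_p\Big\{2pj-\frac{(p+\alpha-k)^2}\delta\Big\}.$$
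Our $\theta$ and $p$ attain these maxima at $(j,k)=(\ell_*-1,k_*)$. At that point, $\mathcal L$ has the same value and gradient as $\mathcal E+m\ell n$, namely $V(m)$ and zero. Thus $\mathcal L\ge V(m)$ everywhere. Summing over modes and letting $T\to\infty$ completes the proof of Theorem 1. ∎

## Appendix F: Details of the Phase Transition

### 1. Proof of Theorem 2

Theorem 1 with large $M$ shows that $J_0=\kappa\Omega(\delta+V_0)$. This gives the first statement.

Consider $\psi(\ell):=\mathcal H(\ell,m_0\ell)$. It equals $1/\ell+m_0(\delta-m_0)\ell^2$ plus an affine function. Thus $\psi'$ is strictly concave. By Eq. (A1), $\psi'(\ell_0)=0$ and
$$\Theta:=\tfrac12\ell_0^3\psi''(\ell_0)=1+m_0(\delta-m_0)\ell_0^3=1+(1-c_0)^2-c_0^2\ell_0 .$$

Suppose that $\Theta\ge0$. Then $\psi$ has no local minimum at any $\ell\ne\ell_0$, so Eq. (5) has no minimizer with $n>0$ at $m=m_0$. Hence $m_c=m_0$, and $(\ell_0,k_0)$ is the unique minimizer there. By compactness, $n_*\to0$ as $m\uparrow m_0$, and
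$$0\le V_0-V(m)\le(m_0-m)\ell_*n_*=o(m_0-m).$$
Equations (9) and (A2) give $J_d<J_0$ for all $m<m_0$ and $d\ge1$. These are the conclusions of (a).

Suppose that $\Theta<0$. The Hessian of $\mathcal E+m_0\ell n$ at its critical point $(\ell_0,k_0)$ then has a negative direction. Since $n$ is affine, one orientation of this direction is feasible. Thus $V(m_0)<V_0$ and $m_c>m_0$.

Take a minimizer at $m_c$ that is a critical point. It cannot be $(\ell_0,k_0)$, which is critical only at $m_0$. Therefore $n_*>0$, and
$$V(m)\le V_0-(m_c-m)\ell_*n_* .$$
These are the conclusions of (b).

It remains to determine the sign of $\Theta$. The constraint $n=0$ reads
$$2\alpha=(1-1/\ell_0)\{\delta\ell_0+2(1-c_0)\}. \tag{F1}$$
If $m_0>\delta$, then $\delta\ell_0<c_0$, and Eq. (F1) gives $\alpha<1$, that is, $A>0$. Thus $A\le0$ implies $m_0\le\delta$ and $\Theta\ge1$. This also proves the bound $\Lambda_c\le RD/B^2$ used in Sec. V A.

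Now fix $\alpha<1$. The quantity $\Theta$ is continuous in $\delta$. As $\delta\to\infty$, the bounds $c_0\le1/\delta$ and $\ell_0-1\le2\alpha/\delta$ give $\Theta\to2$. As $\delta\to0$, the bound $k_0\le\alpha$ and the trial point $\ell=1+\delta^{-1/2}$ give $V_0\to(1-\alpha)^2$. Hence $k_0\to\alpha$, $\ell_0\to\infty$, and $c_0\to1-\alpha$, so $\Theta\to-\infty$.

At a zero of $\Theta$, put $\vartheta=1-c_0$. Then $\ell_0=(1+\vartheta^2)/(1-\vartheta)^2$, and Eqs. (A1) and (F1) give
$$1-\alpha=\frac{1-\vartheta^3}{(1+\vartheta^2)^2},\qquad \delta=\frac{\vartheta^2(1-\vartheta)^3}{(1+\vartheta^2)^2}.$$
The first expression is strictly decreasing in $\vartheta$, so the zero is unique. Since $1-\alpha=A/\kappa$ and $\delta=D/(\kappa E)$, it is $E=E_{\rm t}$. ∎

### 2. Proof of Proposition 3

Use the units of Eq. (4). Under the stationary Gaussian law of a stable linear strategy, put $\mu=\mathbb E[x|z]$ and $s=\operatorname{Var}(x|z)=1/(\ell-1)$. Let $1-k$ be the coefficient of $y$ in $\hat x$.

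If $\mu=0$, stationarity of $\mathbb Ex^2$ gives $n=0$, so the excess cost is at least $V_0$. Otherwise, write
$$\hat x=(1-\theta)\mu+(1-k)(y-\mu),\qquad d\mu=\{a_1(x-\mu)+a_2\mu\}dt\pm\sqrt\nu\,d\xi .$$
Put $Z=\mathbb E\mu^2$ and $N=ns$. Stationarity of $\mathbb Ex^2$, $\mathbb E\mu^2$, and $\mathbb E[x\mu]$ gives
$$N=2(\alpha-\theta)Z,\qquad 2a_2Z=-\nu,\qquad 2a_1s=N+\nu .$$
The excess cost is therefore
$$\mathcal E+m\ell n+\theta^2Z+m\Big\{\frac{(s+1)(N-\nu)^2}{4s^2\nu}+\frac\nu{4Z}\Big\}. \tag{F2}$$

Suppose that it is below $V_0$ along a sequence $m\uparrow m_0$. Convexity gives $\mathcal E\ge V_0-c_0n$, and the cost is at least $\mathcal E$, so $n>0$. Compactness and uniqueness give $(\ell,k)\to(\ell_0,k_0)$. The last three terms of Eq. (F2) then sum to at most $(c_0-m\ell)n=o(N)$.

The first of these terms forces $\theta^2/(\alpha-\theta)\to0$, so $\theta\to0$ and $Z\to0$. The second forces $\nu/N\to1$. The third, divided by $N$, then diverges, which is a contradiction. Theorem 2(a) gives $J_1<J_0$. ∎

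### 3. A Plant Mode Used as Memory

We finally show that Eq. (7) can fail without condition (6). Take any first mode and $\Lambda\ge\Lambda_{c,1}$. Choose $(\ell,k)$ with $n>0$ and $\mathcal E<V_0$. In normalized units, the stable linear system
$$d\mu=\{n(x-\mu)-\alpha\mu\}dt+\sqrt N\,d\xi,\qquad \hat x=\mu+(1-k)(y-\mu)$$
has $\operatorname{Var}(x-\mu)=s$ and error $\mathcal E$.

Add a second mode with $A_2=0$, $B_2=D_2=1$, and $E_2=Q_2=R_2=\epsilon$. Store the appropriate multiple of $\mu$ in $x_2$, drive it with $u_2$, and read it through $y_2$. The averaged dynamics are unchanged, and all additional costs are $O(\epsilon)$. For small $\epsilon$, the total cost is below the first summand of Eq. (7), and hence below $J^*$.
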